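\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{{\textup{F}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\GLSE}{\texttt{G-LSE}}
\newcommand{\TGLSE}{\texttt{TG-LSE}}
\newcommand{\TLSE}{\texttt{T-LSE}}

\title{Optimal Spectrum Adaptive Inference of\\ High Dimensional Matrices}
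\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a matrix from noisy linear measurements, in multivariate regression and in linear system identification. Zheng, Jedra and Prouti\`ere gave instance-specific lower and upper bounds for this problem and asked whether the gap between them can be closed. We close it. Up to universal constants, we determine the optimal Frobenius error as a function of the singular values of the target, the spectra of the covariate and noise covariances, the sample size and the confidence level. Both earlier bounds can be off by unbounded factors, and no truncation of the least-squares estimator to an effective rank is optimal in general. Our estimator instead compares each singular value with its own threshold, so it may discard a large component and keep a smaller one. A deterministic argument bounds the singular values of its error by the minimum of those of the signal and of the noise. At any fixed confidence level, this rule is optimal in all unitarily invariant norms at once.
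\end{abstract}

\section{INTRODUCTION}

An unknown matrix $A\in\RR^{d_y\times d_x}$ is observed through $n$ pairs $(x_t,y_t)$ with $y_t=Ax_t+\eta_t$. We want an estimate that is close to $A$ with probability at least $1-\delta$. The covariates are either independent of the noise (multivariate regression) or are the states of the system $x_{t+1}=Ax_t+\eta_t$ (system identification). When the singular values $s_i(A)$ decay, one can do much better than least squares. How much better, and can it be done without knowing the decay?

\citet{ZJP}, henceforth ZJP, analyze the thresholded least-squares estimator \TLSE. For Gaussian covariates with covariance $\Sigma$, noise level $\sigma$ and $n\gtrsim d_x+\log(1/\delta)$, their Theorem 6.3 gives
\begin{equation}\label{eq:zjp}
\|\hat A_n-A\|_\F^2\lesssim\min_k\Big(k\sigma^2\,\frac{d_x+d_y+\log(1/\delta)}{n\lambda_{\min}(\Sigma)}+\sum_{i>k}s_i^2(A)\Big).
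\end{equation}
Their lower bound (Theorem 4.5) has a similar form, but it involves arithmetic means of $k$ eigenvalues in place of $\lambda_{\min}(\Sigma)$, and $\log(1/\delta)$ is not multiplied by $k$. They leave the gap open.

The answer is not a minimum over an effective rank. For instance, if $d_x=d_y=d$ and $\log(1/\delta)\le d$, the optimal squared error is of order
\[
\sum_{i=1}^d\min\Big\{s_i^2(A),\ \frac{\sigma^2d}{n\,\lambda_{d-i+1}(\Sigma)}\Big\}.
\]
The $i$-th largest singular value of $A$ is paired with the $i$-th smallest eigenvalue of $\Sigma$. The two sequences inside the minimum may cross any number of times. Our contributions are the following.

\emph{1. Sharp instance-specific lower bounds.} We identify the general rate $\Phi_n$, defined in \eqref{eq:Phi}, and prove that no estimator beats it on a small neighborhood of $A$ (Theorem~\ref{thm:lb}). The rank, the dimensions and both covariance matrices are arbitrary. We also prove a lower bound in every unitarily invariant norm.

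\emph{2. Graded thresholding attains them.} We introduce a thresholding rule whose error is controlled one singular value at a time (Theorem~\ref{thm:graded}). A trimming step then gives the exact dependence on $\delta$ in Frobenius norm (Theorem~\ref{thm:trim}). Applied to least squares, these rules match the lower bounds in both settings (Theorems~\ref{thm:reg} and~\ref{thm:lti}, Corollary~\ref{cor:opt}).

\emph{3. A separation.} On one family of instances, the bounds of ZJP are both off by unbounded factors, and even the best truncation of least squares loses a factor of order $\rank(A)$ (Section~\ref{sec:ex}).

\paragraph{Notation.} The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. We put $m=d_x\wedge d_y$, $\bar d=d_x\vee d_y$ and $[m]=\{1,\dots,m\}$. Throughout, $\delta\in(0,1/8]$ and $L=\log(1/\delta)$. A \emph{profile} is a nonincreasing vector in $[0,\infty)^m$. Minima of vectors and inequalities between them are taken coordinatewise, and $\|\cdot\|$ is the Euclidean norm. For a matrix $M$, $s(M)$ is its profile of singular values, with $s_j(M)=0$ for $j>m$. Its operator norm is $\|M\|_2$, and $\Pi_k(M)$ is the sum of the first $k$ terms of a fixed SVD of $M$. Eigenvalues $\lambda_i$ are listed in decreasing order, and $\underline\lambda^H_k$ is the harmonic mean of the $k$ smallest. For a unitarily invariant norm $\nu$ and $a\in\RR^m$, we write $\nu(a)=\nu(\diag a)$.

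\section{PRELIMINARIES}\label{sec:prelim}

{\bf Model and objective.} The noise vectors $\eta_t$ are independent and satisfy $\EE e^{\langle z,\eta_t\rangle}\le e^{z^\top\Omega z/2}$ for all $z$. The matrix $\Omega\succ0$ has known eigenvalues $\omega_1\ge\dots\ge\omega_{d_y}$, and $r_\Omega=\Tr(\Omega)/\omega_1$. ZJP consider \emph{white noise}, $\Omega=\sigma^2I$, for which $r_\Omega=d_y$. Let $\hat\Sigma=\frac1n\sum_{t=1}^nx_tx_t^\top$.

{\it 1. Multivariate regression.} The covariates are independent of the noise, their law does not depend on $A$, and $\Sigma:=\EE\hat\Sigma\succ0$. Deterministic designs are included.

{\it 2. Linear system identification.} Here $d_x=d_y=d$, $x_1=0$, $y_t=x_{t+1}$ and $\eta_t\sim\cN(0,\Omega)$. The matrix $A$ is stable, that is, its spectral radius is below one. We set
\[
\Sigma=\Sigma(A):=\sum_{k\ge0}A^k\Omega(A^k)^\top,\qquad \gamma:=\|\Omega^{-1/2}\Sigma\,\Omega^{-1/2}\|_2\ge1 .
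\]
For white noise, $\Sigma=\sigma^2\Gamma_\infty$ and $\gamma=\|\Gamma_\infty\|_2$, where $\Gamma_\infty=\sum_{k\ge0}A^k(A^k)^\top$.

\medskip\noindent{\bf The rate.} Let $v_1\ge\dots\ge v_{d_x}$ be the eigenvalues of $V:=(n\Sigma)^{-1}$. For $i\in[m]$, define
\begin{equation}\label{eq:tau}
u_i=\omega_iv_i,\qquad \tau_i^2=v_i\sum_{l=1}^{d_y}(\omega_l\wedge\omega_i)+\omega_i\sum_{j=1}^{d_x}(v_j\wedge v_i),
\end{equation}
and put $u_{m+1}=0$. The number $\tau_i$ plays the role of the $i$-th singular value of the least-squares error. For a profile $a$, let
\begin{equation}\label{eq:Phi}
\Phi_n(a)=\sum_{i=1}^m(a_i\wedge\tau_i)^2+\Psi_n(a),\qquad
\Psi_n(a)=\min_{0\le k\le m}\Big(\sum_{i\le k}a_i^2+L\,u_{k+1}\Big).
\end{equation}
Both $u$ and $\tau$ are profiles. Since $\tau_i^2/u_i=\sum_l(1\wedge\frac{\omega_l}{\omega_i})+\sum_j(1\wedge\frac{v_j}{v_i})$,
\begin{equation}\label{eq:ratio}
\tau_i^2/u_i\ \text{ is nondecreasing in $i$ and is at least }\ (2i)\vee r_\Omega .
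\end{equation}
If $L\le r_\Omega$, then $\Psi_n(a)\le\|a\wedge\tau\|^2$: take for $k+1$ the first index at which $a$ exceeds $\tau$, or $k=m$ if there is none. So $\Psi_n$ matters only at high confidence.

For white noise and $k\in[m]$, we have
\begin{equation}\label{eq:white}
\tfrac12\mathrm{Err}(k)\le\sum_{i\le k}\tau_i^2+Lu_1\le\mathrm{Err}(k):=\frac{\sigma^2}{n}\Big(\frac{kd_y}{\underline\lambda_k^H(\Sigma)}+k\Tr(\Sigma^{-1})+\frac{L}{\lambda_{\min}(\Sigma)}\Big).
\end{equation}
Indeed, $\sum_{i\le k}\sum_j(v_j\wedge v_i)$ lies between $k\sum_{j>k}v_j$ and $k\Tr V$, and $k\sum_{j\le k}v_j\le d_y\sum_{j\le k}v_j$.

\medskip\noindent{\bf Matrix facts.} We use Weyl's inequality $s_{i+j-1}(M+M')\le s_i(M)+s_j(M')$ and Mirsky's inequality $\|s(M)-s(M')\|\le\|M-M'\|_\F$. A unitarily invariant norm is a monotone symmetric norm of the singular values, and its dual corresponds to the dual symmetric norm. For $k\ge1$, $\|\Pi_k(\cdot)\|_\F$ is such a norm. See \citet{Bhatia}. For an integer $c\ge1$, splitting the indices by residue modulo $c$ shows that
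\begin{equation}\label{eq:rep}
0\le a_j\le b_{\lceil j/c\rceil}\ \text{ for all }j\in[m]\quad\Longrightarrow\quad\nu(a)\le c\,\nu(b).
\end{equation}

\section{RELATED WORK}

{\bf Fundamental limits.} Minimax bounds for low-rank estimation under near-isometric designs appear in \citet{RT} and \citet{CP}. \citet{Wu} give a local minimax bound for the prediction risk. \citet{MaWu} determine minimax rates in all unitarily invariant norms for unconstrained and submatrix-sparse means in white noise. The closest work is ZJP, whose local formulation we follow. Their packings use perturbations with equal nonzero singular values. Ours have singular values on many scales, and we use Assouad's method so that the contributions of the scales add up. The first term of \eqref{eq:Phi} is a matrix analogue of the minimax risk over hyperrectangles \citep{DLM}, with unknown singular vectors in place of known axes.

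\medskip\noindent{\bf Algorithms and their finite-sample guarantees.} Rank penalization \citep{BSW,Giraud} is designed for the prediction error. \citet{Chatterjee}, \citet{GD} and ZJP threshold all singular values at one level. The adaptive nuclear norm of \citet{CDC} uses index-dependent soft thresholds that increase with the index, whereas ours decrease. For correlated noise, \citet{Leeb}, \citet{DGR} and \citet{ZM} obtain precise asymptotics for signals of fixed rank. In system identification, \citet{JP} analyze least squares in operator norm. \citet{ZT} obtain its exact order in Frobenius norm under correlated noise, and its order in operator norm up to logarithms. These two works do not exploit decay of $s(A)$.

We borrow several tools. Lemma~\ref{lem:conc} uses the variational method of \citet{CG} and \citet{Zh}. The trimming rule is analyzed in the manner of \citet{Lepski}. For dynamical systems, we control $\hat\Sigma$ by the approach of \citet{JP}, and we split the error into a martingale and a remainder as in \citet{ZT}.

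\section{INSTANCE-SPECIFIC LOWER BOUNDS}\label{sec:lb}

In this section $\eta_t\sim\cN(0,\Omega)$. Proofs are in Appendix~\ref{app:lb}. The construction rests on a family of sign matrices that behaves like a full hypercube but has bounded operator norm after weighting.

\begin{lemma}\label{lem:cube}
Let $w_j=\sum_{l\ge j}\omega_l$. There exist a set $\cJ\subset[d_y]\times[m]$, numbers $\bar w_j\ge w_j$ for $j\in[m]$, and a nonempty family $\cG$ of $d_y\times m$ matrices with entries $\pm1$ on $\cJ$ and $0$ elsewhere, such that:
\begin{enumerate}
\item[(a)] $\sum_{l:(l,j)\in\cJ}\omega_l\ge\bar w_j/4$ for every $j\in[m]$;
\item[(b)] for $Q\in\cG$, we have $\|Q\|_2\le8\sqrt{\bar d}$, and $R_Q:=\big(Q_{lj}\sqrt{\omega_l/\bar w_j}\big)_{l,j}$ satisfies $\|R_Q\|_2\le8$;
\item[(c)] for each $(l,j)\in\cJ$, at least $8/9$ of the members of $\cG$ remain in $\cG$ when the sign at $(l,j)$ is flipped.
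\end{enumerate}
\end{lemma}

\begin{definition}
For a matrix $A$ and a profile $a$, the neighborhood $\cC_n(A,a)$ is the set of matrices $A+\Delta$ with
\[
s(\Delta)\le a,\qquad\|\Delta\|_\F^2\le\Phi_n(a),\qquad\|\Omega^{-1/2}\Delta V^{-1/2}\|_2^2\le\bar d+L .
\]
In system identification, $V$ and $\Phi_n$ are computed at the center $A$.
\end{definition}

The instance-specific choice is $a=s(A)$. The perturbations then have singular values no larger than those of $A$, and their size is at most of the order of the error being bounded.

\begin{theorem}\label{thm:lb}
There is a universal $c>0$ with the following property. Fix $A$ and a profile $a$. In regression, let $n$ be arbitrary. In system identification, let $n\ge20\gamma(d+L)$. Then every estimator $\hat A_n$, even one that depends on $A$ and $a$, satisfies:

(i) for every unitarily invariant norm $\nu$,
\[
\sup_{A'\in\cC_n(A,a)}\PP_{A'}\big(\nu(\hat A_n-A')\ge c\,\nu(a\wedge\tau)\big)\ge1/5;
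\]

(ii) in Frobenius norm,
\[
\sup_{A'\in\cC_n(A,a)}\PP_{A'}\big(\|\hat A_n-A'\|_\F^2\ge c\,\Phi_n(a)\big)>\delta .
\]
\end{theorem}

Call an estimator $(\varepsilon,\delta)$-PAC at $A'$ if $\PP_{A'}(\|\hat A_n-A'\|_\F\le\varepsilon)\ge1-\delta$.

\begin{corollary}[Sample complexity]\label{cor:pac}
Under the assumptions of Theorem~\ref{thm:lb}, let $C=\sqrt{2/c}$ and $\varepsilon>0$. Suppose that $\hat A_n$ is $(\varepsilon,\delta)$-PAC at every $A+\Delta$ in the model with $s(\Delta)\le a$ and $\|\Delta\|_\F\le C\varepsilon$. Then $\Phi_n(a)\le C^2\varepsilon^2$.
\end{corollary}

For example, take white noise and a profile with $r$ very large entries followed by zeros. By \eqref{eq:white}, being PAC under all perturbations of rank at most $r$ and norm at most $C\varepsilon$ requires
\[
n\gtrsim\frac{\sigma^2}{\varepsilon^2}\Big(\frac{rd_y}{\underline\lambda_r^H(\Sigma)}+r\Tr(\Sigma^{-1})+\frac{\log(1/\delta)}{\lambda_{\min}(\Sigma)}\Big).
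\]
This dominates the bound of ZJP's Theorem 4.3, which is proved for a particular finite set of such perturbations.

\section{MATRIX DENOISING VIA GRADED THRESHOLDING}\label{sec:den}

This section is deterministic, and its proofs are in Appendix~\ref{app:den}. Let $\bar A=A+Z$ have SVD $\sum_{j=1}^ms_j(\bar A)p_jq_j^\top$. For a profile $\theta$, define
\[
\bar A[\theta]=\sum_{j=1}^m\mathbf 1\big\{s_j(\bar A)>2\theta_{\lceil j/3\rceil}\big\}\,s_j(\bar A)\,p_jq_j^\top .
\]
The retained indices need not form an initial segment.

\begin{theorem}\label{thm:graded}
If $s_{2i-1}(Z)\le\theta_i$ for all $i\in[m]$, then
\[
s_{5i-4}\big(\bar A[\theta]-A\big)\le3\,\big(s_i(A)\wedge\theta_i\big)\qquad\text{for all }i\in[m].
\]
Consequently $\nu(\bar A[\theta]-A)\le15\,\nu(s(A)\wedge\theta)$ for every unitarily invariant norm $\nu$.
\end{theorem}

For constant $\theta$ and the Frobenius norm, this is ZJP's Theorem 5.1 up to constants.

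\medskip\noindent{\bf Trimming for high confidence.} The fluctuations of order $\log(1/\delta)$ are shared among the singular values of $Z$, so it is wasteful to add them to every threshold. Let $\xi,\zeta$ be positive profiles with $\xi_i/\zeta_i$ nondecreasing, and put $\zeta_{m+1}=0$. We say that $Z$ has \emph{envelope} $(\xi,\zeta)$ if
\begin{equation}\label{eq:env}
\sum_{j=2i-1}^{2i-2+h}s_j^2(Z)\le h\,\xi_i^2+\zeta_i^2\qquad\text{for all }i,h\in[m].
\end{equation}
We threshold using $\xi$ alone and then remove some of the \emph{largest} surviving components:
\begin{equation}\label{eq:trim}
K=\bar A[2\xi],\qquad K_k=K-\Pi_{12k}(K),\qquad
\hat k\in\arg\min_{0\le k\le m}\Big(\|\Pi_{12k}(K)\|_\F^2+(54\,\zeta_{k+1})^2\Big).
\end{equation}

\begin{theorem}\label{thm:trim}
If $Z$ has envelope $(\xi,\zeta)$, then
\[
\|K_{\hat k}-A\|_\F\le126\,\|s(A)\wedge\xi\|+\min_{0\le k\le m}\big(30\,\|\Pi_k(A)\|_\F+81\,\zeta_{k+1}\big).
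\]
\end{theorem}

\section{THE GRADED LEAST SQUARES ESTIMATOR}\label{sec:lse}

Let $\bar A=(\sum_ty_tx_t^\top)(n\hat\Sigma)^{-1}$ be the least-squares estimator. Define $\hat u,\hat\tau$ by \eqref{eq:tau} with $\hat\Sigma$ in place of $\Sigma$, and set
\[
\ell=\log(4/\delta),\qquad\xi_i^2=128\,\hat\tau_i^2,\qquad\zeta_i^2=128\,\ell\,\hat u_i .
\]
By \eqref{eq:ratio}, $\xi_i/\zeta_i$ is nondecreasing. We consider two estimators.

{\it Graded LSE} (\GLSE): $\hat A^{\rm G}_n=\bar A[\theta]$ with $\theta_i=(\xi_i^2+\zeta_i^2)^{1/2}$.

{\it Trimmed graded LSE} (\TGLSE): $\hat A_n^{\rm TG}=K_{\hat k}$, as defined in \eqref{eq:trim}.

Both return $0$ if $\hat\Sigma$ is singular. They require one SVD of $\bar A$ and the eigenvalues of $\hat\Sigma$ and $\Omega$, and they use no knowledge of $A$ or $\Sigma$. Proofs for this section are in Appendix~\ref{app:lse}.

Call a random matrix $G$ \emph{sub-Gaussian} if $\EE e^{\langle G,M\rangle}\le e^{\|M\|_\F^2/2}$ for all $M$. The envelope of $\bar A-A$ comes from the next lemma, in which the deviation term does not grow with $h$.

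\begin{lemma}\label{lem:conc}
Let $G\in\RR^{q\times p}$ be sub-Gaussian, let $S,T\succeq0$ be deterministic, and let $h\in[p\wedge q]$ and $x>0$. With probability at least $1-e^{-x}$,
\[
\|\Pi_h(S^{1/2}GT^{1/2})\|_\F^2\le4h\big(\|T\|_2\Tr S+\|S\|_2\Tr T\big)+8x\,\|S\|_2\|T\|_2 .
\]
\end{lemma}

\subsection{Multivariate regression}

\begin{theorem}\label{thm:reg}
Assume that $\PP(\hat\Sigma\succeq\Sigma/2)\ge1-\delta/2$. This holds for deterministic designs, and for i.i.d.\ $\cN(0,\Sigma)$ covariates when $n\gtrsim d_x+L$. For every $A$, with probability at least $1-\delta$,
\begin{equation}\label{eq:mainF}
\|\hat A_n^{\rm TG}-A\|_\F^2\lesssim\Phi_n(s(A)),
\end{equation}
and, simultaneously for all unitarily invariant norms $\nu$,
\begin{equation}\label{eq:mainN}
\nu(\hat A_n^{\rm G}-A)\lesssim\sqrt{1+L/r_\Omega}\ \nu\big(s(A)\wedge\tau\big).
\end{equation}
\end{theorem}

For white noise, \eqref{eq:white} and the inequality $\Tr(\Sigma^{-1})\le d_x/\underline\lambda_k^H(\Sigma)$ give, for every $k\in[m]$,
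\[
\Phi_n(s(A))\le\mathrm{Err}(k)+\sum_{i>k}s_i^2(A)\le k\sigma^2\,\frac{d_x+d_y+L}{n\,\underline\lambda_k^H(\Sigma)}+\sum_{i>k}s_i^2(A).
\]
Thus \TGLSE\ satisfies \eqref{eq:zjp}, and it does so with $\underline\lambda_k^H$ in place of $\lambda_{\min}$. ZJP single out this replacement as a goal for their estimator in their Appendix E.4.

\subsection{Linear system identification}

\begin{theorem}\label{thm:lti}
There is a universal $C_0$ such that, if $A$ is stable and
\begin{equation}\label{eq:burn}
n\ge C_0\,\gamma\,(d+L)\,d/r_\Omega,
\end{equation}
then \eqref{eq:mainF} and \eqref{eq:mainN} hold with probability at least $1-\delta$.
\end{theorem}

For white noise, $\sigma$ cancels from the rate: $u_i=1/(n\lambda_{d-i+1}(\Gamma_\infty))$ and $\tau_i^2\asymp du_i$. Condition \eqref{eq:burn} becomes $n\gtrsim\|\Gamma_\infty\|_2(d+L)$. ZJP's Theorem 6.6, at $\sigma=1$, has the larger factor $\|\Gamma_\infty\|_2^3/\lambda_{\min}(\Gamma_\infty)$ in place of $\|\Gamma_\infty\|_2$.

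\subsection{Optimality}

The upper bounds hold uniformly over the neighborhoods of Section~\ref{sec:lb}. This gives our main conclusion.

\begin{corollary}\label{cor:opt}
Assume Gaussian noise and the conditions of Theorem~\ref{thm:reg}, or those of Theorem~\ref{thm:lti} with a larger universal $C_0$. Let $\varepsilon_n^\star(A)$ be the infimum of the $\varepsilon$ for which some estimator is $(\varepsilon,\delta)$-PAC throughout $\cC_n(A,s(A))$. Then
\[
\varepsilon_n^\star(A)^2\asymp\sum_{i=1}^m\big(s_i(A)\wedge\tau_i\big)^2+\min_{0\le k\le m}\Big(\sum_{i\le k}s_i^2(A)+u_{k+1}\log\frac1\delta\Big),
\]
and \TGLSE\ attains this order at every such $A$. If $L\lesssim r_\Omega$, the analogous optimal error in any unitarily invariant norm $\nu$ is of order $\nu(s(A)\wedge\tau)$, and \GLSE\ attains it.
\end{corollary}

In regression, the same rates are minimax over $\{A:s(A)\le a\}$, with $a$ in place of $s(A)$. This follows from Theorem~\ref{thm:lb} with center $0$, Theorem~\ref{thm:reg}, and the monotonicity of the rates in $a$.

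\section{A SEPARATING EXAMPLE}\label{sec:ex}

Take $d_x=d_y=d$, standard Gaussian noise, $\delta=1/8$, and Gaussian covariates with $\Sigma=\diag(\mu,1,\dots,1)$. Let $A$ have $r$ singular values equal to $1$ and the others equal to $0$, where $2\le r\le d/2$. Let $n$ be at least a large constant times $rd$, and let $\mu\le1/n$. Then $\tau_1\ge1$, $\tau_i^2=2d/n$ for $i\ge2$, and $\Psi_n(s(A))\le1+L/n$. Hence $\Phi_n(s(A))\asymp1$.

{\bf The earlier lower bound.} The rate in ZJP's Theorem 4.5 is $O(rd/n)$, as one sees by taking $k=r$. It tends to $0$ as $n$ grows. By Theorem~\ref{thm:lb} with center $0$, no estimator achieves it on $\{B:s(B)\le s(A)\}$. So the gap could not have been closed by improving the upper bound alone.

{\bf The earlier upper bound.} Fix $n$ and let $\mu\to0$. Every term of \eqref{eq:zjp} with $k\ge1$ diverges, even with the harmonic mean. The term $k=0$, if allowed, equals $r$.

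{\bf Truncation is suboptimal.} For every $k\ge1$,
\[
\|\Pi_k(\bar A)-A\|_\F\ge s_1(\bar A)-1\ge\|\bar A-A\|_2-2 .
\]
The first column of $\bar A-A$ is $\mu^{-1/2}$ times an almost surely nonzero vector whose law does not depend on $\mu$. Hence $\min_{k\ge0}\|\Pi_k(\bar A)-A\|_\F^2=r$ with probability tending to one as $\mu\to0$. This covers \TLSE\ with any threshold. In contrast, \TGLSE\ has squared error $O(1)$ with probability at least $7/8$.

\section{CONCLUSION}

The optimal error is governed by an index-by-index comparison between the spectrum of the target and a noise profile, and thresholding each singular value at its own level attains it. This closes the gap left by ZJP for arbitrary covariance spectra and all $\delta\le1/8$.

We have not optimized the numerical constants, which would need tuning in practice. In norms other than the Frobenius norm, we match the lower bound only when $L\lesssim r_\Omega$. Like those of ZJP, our bounds involve spectra only. Smaller neighborhoods that preserve the alignment between $A$ and $\Sigma$ may allow faster rates.

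\appendix

\section{Proofs of results presented in Section \ref{sec:lb}}\label{app:lb}

\subsection{Tools for the change of measure}

For probability measures $P,P'$ and an event $\mathcal E$, the Pinsker and Bretagnolle--Huber inequalities \citep[Chapter 2]{Tsy} give
\begin{equation}\label{eq:test}
P(\mathcal E)+P'(\mathcal E^c)\ge\max\Big\{1-\sqrt{\KL(P,P')/2},\ \tfrac12e^{-\KL(P,P')}\Big\}.
\end{equation}

\begin{lemma}\label{lem:kl}
Under the assumptions of Theorem~\ref{thm:lb}, all $A',A''\in\cC_n(A,a)$ satisfy
\[
\KL(\PP_{A'},\PP_{A''})\le\|\Omega^{-1/2}(A'-A'')V^{-1/2}\|_\F^2 .
\]
In system identification, every $A'\in\cC_n(A,a)$ is stable and $\frac12\Sigma\preceq\Sigma(A')\preceq2\Sigma$.
\end{lemma}

\begin{proof}
Consider system identification and write $A'=A+\Delta$. Then $\|\Omega^{-1/2}\Delta\Sigma^{1/2}\|_2^2\le(d+L)/n\le1/(20\gamma)$. Since $A\Sigma A^\top=\Sigma-\Omega$, we also have $\|\Omega^{-1/2}A\Sigma^{1/2}\|_2^2\le\gamma$. Therefore
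\[
\big\|\Omega^{-1/2}\big(A'\Sigma A'^\top-A\Sigma A^\top\big)\Omega^{-1/2}\big\|_2\le\frac2{\sqrt{20}}+\frac1{20}<\frac12 .
\]
So $M:=\Sigma-A'\Sigma A'^\top$ satisfies $\frac12\Omega\preceq M\preceq\frac32\Omega$. By Lyapunov's criterion $A'$ is stable, and $\Sigma=\sum_{k\ge0}A'^kM(A'^k)^\top$. It follows that $\frac12\Sigma(A')\preceq\Sigma\preceq\frac32\Sigma(A')$.

In both settings, the chain rule gives
\[
\KL(\PP_{A'},\PP_{A''})=\frac12\sum_{t=1}^n\EE_{A'}\|\Omega^{-1/2}(A'-A'')x_t\|^2 .
\]
The matrix $\sum_t\EE_{A'}x_tx_t^\top$ equals $n\Sigma$ in regression, and is at most $n\Sigma(A')$ in system identification. In both cases it is at most $2V^{-1}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cube}}

We use Lemma~\ref{lem:conc}, whose proof depends on no other result of this paper.

\emph{Blocks.} Partition $[d_y]$ into consecutive intervals $I_p=\{f_p,\dots,e_p\}$, where $e_p$ is the first index such that $\sum_{l=f_p}^{e_p}\omega_l\ge w_{f_p}/2$. Let $I'_p=\{e_p\}\cup I_{p+1}$, with $I_{p+1}=\emptyset$ if $I_p$ is the last interval. Each row index belongs to at most two of the sets $I'_p$. Put
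\[
\cJ=\bigcup_pI'_p\times(I_p\cap[m]),\qquad\bar w_j=w_{f_p}\quad(j\in I_p).
\]
By minimality of $e_p$, we have $w_{e_p}\ge w_{f_p}/2$. With the convention $w_{d_y+1}=0$,
\[
w_{f_p}\ \ge\ \sum_{l\in I'_p}\omega_l\ \ge\ \omega_{e_p}+\tfrac12w_{e_p+1}\ \ge\ \tfrac12w_{e_p}\ \ge\ \tfrac14w_{f_p}.
\]
This proves (a). Moreover, $|I_p|\max_{l\in I'_p}\omega_l=|I_p|\,\omega_{e_p}\le w_{f_p}$.

\emph{Signs.} Fill a nonempty block $I'_p\times(I_p\cap[m])$ with independent uniform signs. The resulting matrix $Q_p$ is sub-Gaussian. Let $S_p=\diag(\omega_l/w_{f_p})_{l\in I'_p}$. We have just seen that $\Tr S_p\le1$ and $|I_p|\,\|S_p\|_2\le1$. Apply Lemma~\ref{lem:conc} with $h=1$, $x=3$, $T=I$, and with $S=S_p$ or $S=I$. With probability at least $1-2e^{-3}>9/10$,
\[
\|S_p^{1/2}Q_p\|_2^2\le32\qquad\text{and}\qquad\|Q_p\|_2^2\le8\bar d+24\le32\bar d .
\]
Let $\cG_p$ be the set of sign patterns satisfying both bounds, and let $\cG=\prod_p\cG_p$. The blocks have disjoint column sets. So for $Q\in\cG$ and $z\in\RR^{d_y}$,
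\[
\|R_Q^\top z\|^2\le32\sum_p\|z_{I'_p}\|^2\le64\|z\|^2 .
\]
Likewise $\|Q^\top z\|^2\le64\bar d\,\|z\|^2$. This proves (b).

Flipping one sign is a bijection of the sign patterns of its block $p$. It therefore sends at most $|\cG_p^c|\le|\cG_p|/9$ members of $\cG_p$ outside $\cG_p$. This proves (c). \qed

\subsection{Proof of Theorem \ref{thm:lb}}

Perturbations are written in an eigenbasis of $\Omega$ on the left and an eigenbasis of $V$ on the right. The entries of $\Omega^{-1/2}\Delta V^{-1/2}$ are then $\Delta_{lj}/\sqrt{\omega_lv_j}$. Matrices with $m$ columns are padded with zero columns.

\medskip\noindent\textbf{1) A hypercube of alternatives.} Define the profile $b_j=a_j\wedge\sqrt{v_jw_j}$, and note that $b\le a\wedge\tau$. For $Q\in\cG$, let
\[
\Delta_Q=\tfrac18R_Q\diag(b).
\]
By Lemma~\ref{lem:cube}(b), $s(\Delta_Q)\le b$, and so $\|\Delta_Q\|_\F^2\le\Phi_n(a)$. The matrix $\Omega^{-1/2}\Delta_QV^{-1/2}$ is $Q$ times a diagonal matrix with entries $b_j/(8\sqrt{v_j\bar w_j})\le1/8$. Its squared operator norm is thus at most $\bar d$. Hence $A+\Delta_Q\in\cC_n(A,a)$. By Lemma~\ref{lem:kl}, two members of $\cG$ that differ in one sign give laws with divergence at most $1/16$.

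\medskip\noindent\textbf{2) From $\nu$ to a weighted Hamming distance.} Let $\nu^*$ be the dual norm. Choose $g\in[0,\infty)^m$ with $\nu^*(g)=1$ and $\langle g,b\rangle=\nu(b)$. Define
\[
\mathsf H(Q,Q')=\sum_{(l,j)\in\cJ}\frac{\omega_l}{\bar w_j}\,b_jg_j\,\mathbf 1\{Q_{lj}\ne Q'_{lj}\}.
\]
By Lemma~\ref{lem:cube}(a), the sum $\mathsf H_{\max}$ of all the weights is at least $\nu(b)/4$. For $Q,Q'\in\cG$,
\[
\langle\Delta_Q-\Delta_{Q'},R_Q\diag(g)\rangle=\tfrac14\mathsf H(Q,Q')\qquad\text{and}\qquad\nu^*(R_Q\diag(g))\le8 .
\]
Thus $\nu(\Delta_Q-\Delta_{Q'})\ge\mathsf H(Q,Q')/32$. Let $\hat Q$ minimize $\nu(\hat A_n-A-\Delta_{Q'})$ over $Q'\in\cG$. The triangle inequality gives
\[
\nu(\hat A_n-A-\Delta_Q)\ge\mathsf H(Q,\hat Q)/64\qquad\text{for all }Q\in\cG .
\]

\medskip\noindent\textbf{3) Assouad's argument.} Draw $Q$ uniformly from $\cG$, and draw the data from $\PP_{A+\Delta_Q}$. Fix $(l,j)\in\cJ$. By Lemma~\ref{lem:cube}(c), at least $8/9$ of $\cG$ splits into pairs that differ only at $(l,j)$. On each pair, the two probabilities that $\hat Q_{lj}$ is wrong sum to at least $3/4$, by \eqref{eq:test}. Hence $\PP(\hat Q_{lj}\ne Q_{lj})\ge\frac89\cdot\frac38=\frac13$, and $\EE\,\mathsf H(Q,\hat Q)\ge\mathsf H_{\max}/3$.

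Since $\mathsf H\le\mathsf H_{\max}$, it follows that $\PP(\mathsf H(Q,\hat Q)\ge\mathsf H_{\max}/6)\ge1/5$. So for some $A'\in\cC_n(A,a)$,
\begin{equation}\label{eq:half}
\PP_{A'}\big(\nu(\hat A_n-A')\ge\nu(b)/1536\big)\ge1/5 .
\end{equation}

\medskip\noindent\textbf{4) Proof of (i).} The constraints on $\Delta$ and the bound of Lemma~\ref{lem:kl} are symmetric under transposing $\Delta$ and exchanging $(\omega,d_y)$ with $(v,d_x)$. So \eqref{eq:half} also holds, for a possibly different $A'$, with $b$ replaced by
\[
b'_j=a_j\wedge\sqrt{\omega_jw'_j},\qquad w'_j=\sum_{l\ge j}v_l .
\]
Let $i\in[m]$ and $j=\lceil i/2\rceil$. Then $w_j\ge(i-j+1)\omega_i\ge(j-1)\omega_i$, so
\[
\sum_l(\omega_l\wedge\omega_i)\le(j-1)\omega_i+w_j\le2w_j .
\]
The same holds for $v$. Hence $\tau_i^2\le2v_jw_j+2\omega_jw'_j$, and $a_i\wedge\tau_i\le\sqrt2\,(b_j+b'_j)$. By \eqref{eq:rep},
\[
\nu(a\wedge\tau)\le4\sqrt2\,\max\{\nu(b),\nu(b')\}.
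\]
This proves (i).

\medskip\noindent\textbf{5) Proof of (ii).} Let $k\in\{0,\dots,m\}$ be the largest index with $\sum_{i\le k}a_i^2/u_i\le L$. Put $z_i=a_i$ for $i\le k$. If $k<m$, choose $z_{k+1}\in[0,a_{k+1})$ so that $\sum_{i\le k+1}z_i^2/u_i=L$, and set the later coordinates to zero. Then $z$ is a profile and $z\le a$.

We have $\|z\|^2\ge\sum_{i\le k}a_i^2$. Since $u$ is nonincreasing, we also have $\|z\|^2\ge Lu_{k+1}$. Conversely, $\|z\|^2\le\sum_{i\le k'}a_i^2+Lu_{k'+1}$ for every $k'$. Therefore
\[
\tfrac12\Psi_n(a)\le\|z\|^2\le\Psi_n(a).
\]
Let $\Delta=\frac12\diag(z)$. Then $\|\Omega^{-1/2}\Delta V^{-1/2}\|_\F^2\le L/4$. So $A$ and $A+\Delta$ lie in $\cC_n(A,a)$, and the divergence between their laws is at most $L/4$.

Apply \eqref{eq:test} to $\mathcal E=\{\|\hat A_n-A\|_\F\ge\|\Delta\|_\F/2\}$. We have $\frac12\delta^{1/4}>2\delta$ because $\delta\le1/8$. So under one of the two matrices, the squared error is at least $\|\Delta\|_\F^2/4\ge\Psi_n(a)/32$ with probability greater than $\delta$.

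This proves (ii) when $\Psi_n(a)\ge\Phi_n(a)/2$. Otherwise, (ii) follows from (i) for the Frobenius norm. \qed

\subsection{Proof of Corollary \ref{cor:pac}}

Suppose that $\Phi_n(a)>C^2\varepsilon^2$. By continuity, $\Phi_n(\lambda a)=C^2\varepsilon^2$ for some $\lambda\in(0,1)$. The estimator is then PAC throughout $\cC_n(A,\lambda a)$. But by Theorem~\ref{thm:lb}(ii), at some point of this set its squared error is at least $2\varepsilon^2$ with probability greater than $\delta$. This is a contradiction. \qed

\section{Proofs of results presented in Section \ref{sec:den}}\label{app:den}

\subsection{Proof of Theorem \ref{thm:graded}}

Let $K=\bar A[\theta]$ and $R=\bar A-K$. Fix $i\in[m]$. Consider an index $j\in[m]$ with $j\ge3i-2$, and put $i'=\lceil j/3\rceil\ge i$. If $j$ is discarded, then $s_j(\bar A)\le2\theta_{i'}\le2\theta_i$. If $j$ is retained, Weyl's inequality gives
\[
s_j(\bar A)\le s_{3i'-2}(\bar A)\le s_{i'}(A)+s_{2i'-1}(Z)\le s_i(A)+\theta_{i'}\le s_i(A)+\tfrac12s_j(\bar A),
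\]
so $s_j(\bar A)\le2s_i(A)$. Only $3i-3$ indices are smaller than $3i-2$. Hence
\[
s_{3i-2}(R)\le2\theta_i\qquad\text{and}\qquad s_{3i-2}(K)\le2s_i(A).
\]
Since $K-A=Z-R$, two more applications of Weyl's inequality yield
\begin{align*}
s_{5i-4}(K-A)&\le s_{2i-1}(Z)+s_{3i-2}(R)\le3\theta_i,\\
s_{5i-4}(K-A)&\le s_{4i-3}(K-A)\le s_{3i-2}(K)+s_i(A)\le3s_i(A).
\end{align*}
The norm bound follows from \eqref{eq:rep} with $c=5$. \qed

\subsection{Proof of Theorem \ref{thm:trim}}

Let $\rho=\|s(A)\wedge\xi\|$ and fix $k\in\{0,\dots,m\}$.

\medskip\noindent\textbf{1) Splitting the noise.} Put $e_j=(s_j(Z)-2\xi_{\lceil j/2\rceil})_+$. Let $Z_2$ be obtained from the SVD of $Z$ by replacing $s_j(Z)$ with $e_j$, and let $Z_1=Z-Z_2$. The coefficients $s_j(Z)\wedge2\xi_{\lceil j/2\rceil}$ of $Z_1$ are nonincreasing, so $s_{2i-1}(Z_1)\le2\xi_i$ for all $i$.

Apply \eqref{eq:env} with $h$ equal to the number of $j\ge2i-1$ such that $s_j(Z)>\xi_i$. This gives the following bound, which is trivial if $h=0$:
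\begin{equation}\label{eq:excess}
\sum_{j\ge2i-1}(s_j(Z)-\xi_i)_+^2\le\sum_{j\ge2i-1}(s_j^2(Z)-\xi_i^2)_+\le\zeta_i^2 .
\end{equation}
Partition $\{k+1,\dots,m\}$ into intervals starting at $i_0=k+1<i_1<\cdots$, where $i_{p+1}$ is the first index $i$ with $\zeta_i<\zeta_{i_p}/2$. For $i$ in the interval starting at $i_p$, the monotonicity of $\xi/\zeta$ gives $\xi_i\ge\xi_{i_p}\zeta_i/\zeta_{i_p}\ge\xi_{i_p}/2$. So if $\lceil j/2\rceil$ lies in this interval, then $j\ge2i_p-1$ and $e_j\le(s_j(Z)-\xi_{i_p})_+$. By \eqref{eq:excess},
\[
\sum_{j>2k}e_j^2\le\sum_p\zeta_{i_p}^2\le\tfrac43\,\zeta_{k+1}^2 .
\]
Thus $Z_2=F+F'$ with $\rank F\le2k$ and $\|F'\|_\F\le\frac2{\sqrt3}\zeta_{k+1}$.

\medskip\noindent\textbf{2) The error of $K$ is close to a low-rank matrix.} Apply Theorem~\ref{thm:graded} with signal $B=A+Z_2$, noise $Z_1$ and $\theta=2\xi$. It gives
\[
\sum_{j>10k}s_j^2(K-B)\le45\sum_{i=2k+1}^m\big(s_i(B)\wedge2\xi_i\big)^2 .
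\]
We have $s_{2k+i}(A+F)\le s_i(A)$ and $\xi_{2k+i}\le\xi_i$. Since $B=(A+F)+F'$, Mirsky's inequality bounds the right-hand side by $45\,(2\rho+\|F'\|_\F)^2$.

Now write $K-A=(K-B)+F+F'=D+D'$, where $D=\Pi_{10k}(K-B)+F$. Then
\[
\rank D\le12k,\qquad\|D'\|_\F\le\sqrt{45}\,(2\rho+\|F'\|_\F)+\|F'\|_\F\le14\rho+9\zeta_{k+1}.
\]

\medskip\noindent\textbf{3) The error of $K_k$.} This step is ZJP's Lemma 5.2 with signal and noise exchanged; we give a direct proof. We have $s_i(K_k)=s_{12k+i}(A+D+D')$ and $s_{12k+i}(A+D)\le s_i(A)$. By Mirsky's inequality,
\[
\|\Pi_{24k}(K_k)\|_\F\le\|\Pi_{24k}(A)\|_\F+\|D'\|_\F .
\]
The matrix $K_k-A-D'=D-\Pi_{12k}(K)$ has rank at most $24k$, so it is unchanged by $\Pi_{24k}$. By the triangle inequality for $\|\Pi_{24k}(\cdot)\|_\F$, its Frobenius norm is at most $2\|\Pi_{24k}(A)\|_\F+2\|D'\|_\F$. Since $\|\Pi_{24k}(A)\|_\F\le5\|\Pi_k(A)\|_\F$, we obtain, for every $k$,
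\begin{equation}\label{eq:bv}
\|K_k-A\|_\F\le\beta_k+\pi_k,\qquad\beta_k:=10\|\Pi_k(A)\|_\F+42\rho,\qquad\pi_k:=27\zeta_{k+1}.
\end{equation}

\medskip\noindent\textbf{4) Selection of $k$.} The index $\hat k$ minimizes $\|K-K_k\|_\F^2+4\pi_k^2$. The sequence $\beta_k$ is nondecreasing. For $l\le k$, orthogonality gives
\[
\|K-K_k\|_\F^2-\|K-K_l\|_\F^2=\|K_k-K_l\|_\F^2 .
\]
If $\hat k\ge k$, minimality gives $\|K_{\hat k}-K_k\|_\F\le2\pi_k$, so $\|K_{\hat k}-A\|_\F\le\beta_k+3\pi_k$.

If $\hat k<k$, minimality gives $4\pi_{\hat k}^2\le\|K_k-K_{\hat k}\|_\F^2+4\pi_k^2$. By \eqref{eq:bv},
\[
2\pi_{\hat k}\le(\beta_k+\pi_k)+(\beta_k+\pi_{\hat k})+2\pi_k .
\]
Hence $\pi_{\hat k}\le2\beta_k+3\pi_k$, and $\|K_{\hat k}-A\|_\F\le\beta_k+\pi_{\hat k}\le3\beta_k+3\pi_k$.

In both cases the error is at most $3(\beta_k+\pi_k)$. Minimizing over $k$ proves the theorem. \qed

\section{Proofs of results presented in Section \ref{sec:lse}}\label{app:lse}

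\subsection{Proof of Lemma \ref{lem:conc}}

By homogeneity, assume $\|S\|_2=\|T\|_2=1$. Put $\alpha=\Tr S$, $\beta=\Tr T$ and $M=S^{1/2}GT^{1/2}$. We have
\[
\|\Pi_h(M)\|_\F=\max\big\{\langle M,U_0W_0^\top\rangle:\ U_0\in\RR^{q\times h},\ \|U_0\|_\F=1,\ W_0\in\RR^{p\times h},\ W_0^\top W_0=I\big\}.
\]
Let $P$ be the law of a pair $(U,W)$ of these sizes with independent centered Gaussian entries, of variance $1/(h\alpha)$ in $U$ and $1/\beta$ in $W$. Let $P_0$ be its translate by a feasible pair $(U_0,W_0)$. Then $\KL(P_0,P)=h(\alpha+\beta)/2$. For a fixed $\lambda>0$, define
\[
f(U,W)=\lambda\langle M,UW^\top\rangle-\tfrac{\lambda^2}2\|S^{1/2}UW^\top T^{1/2}\|_\F^2 .
\]
Since $G$ is sub-Gaussian, $\EE\int e^f\,dP\le1$. By Markov's inequality, $\log\int e^f\,dP\le x$ with probability at least $1-e^{-x}$. On this event, the Donsker--Varadhan inequality gives
\[
\int f\,dP_0\le\KL(P_0,P)+\log\int e^f\,dP\le\frac{h(\alpha+\beta)}2+x
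\]
for all feasible $(U_0,W_0)$ at once.

Under $P_0$, the matrices $U$ and $W$ are independent. So $\int\langle M,UW^\top\rangle\,dP_0=\langle M,U_0W_0^\top\rangle$, and
\[
\int\|S^{1/2}UW^\top T^{1/2}\|_\F^2\,dP_0=\Tr\big[(U_0^\top SU_0+I_h/h)(W_0^\top TW_0+I_h)\big]\le4 .
\]
Therefore $\lambda\|\Pi_h(M)\|_\F\le2\lambda^2+h(\alpha+\beta)/2+x$. The choice $2\lambda^2=h(\alpha+\beta)/2+x$ yields
\[
\|\Pi_h(M)\|_\F^2\le16\lambda^2=4h(\alpha+\beta)+8x,
\]
which is the claim. \qed

\subsection{From concentration to the envelope}

Let $P_i$ be the orthogonal projection onto the eigenvectors of $\Omega$ with index at least $i$. Define $P'_i$ in the same way for $V$. For any $Z$, the matrix $Z-P_iZP'_i=(I-P_i)Z+P_iZ(I-P'_i)$ has rank at most $2i-2$. By Weyl's inequality,
\begin{equation}\label{eq:corner}
\sum_{j=2i-1}^{2i-2+h}s_j^2(Z)\le\|\Pi_h(P_iZP'_i)\|_\F^2 .
\end{equation}

\begin{lemma}\label{lem:env}
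If $G\in\RR^{d_y\times d_x}$ is sub-Gaussian, then with probability at least $1-\delta/4$,
\[
\|\Pi_h(P_i\Omega^{1/2}GV^{1/2}P'_i)\|_\F^2\le8\,(h\tau_i^2+\ell u_i)\qquad\text{for all }i,h\in[m].
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:conc} with $S=P_i\Omega$, $T=P'_iV$ and $x=\ell+ih$. The resulting bound is at most $4h\tau_i^2+8u_i(\ell+ih)$, and $2iu_i\le\tau_i^2$ by \eqref{eq:ratio}. The total failure probability is at most $e^{-\ell}\sum_{i,h\ge1}e^{-ih}\le e^{-\ell}\,e/(e-1)^2<\delta/4$.
\end{proof}

\begin{lemma}\label{lem:finish}
If $\hat\Sigma\succeq\Sigma/2$ and $Z=\bar A-A$ has envelope $(\xi,\zeta)$, then \eqref{eq:mainF} and \eqref{eq:mainN} hold.
\end{lemma}

\begin{proof}
Both $\tau_i^2$ and $u_i$ are nondecreasing and homogeneous of degree one in $(v_j)$. So $\hat\tau_i^2\le2\tau_i^2$ and $\hat u_i\le2u_i$. Also $\ell\le2L$. Theorem~\ref{thm:trim} now gives \eqref{eq:mainF}.

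Taking $h=1$ in \eqref{eq:env} gives $s_{2i-1}(Z)\le\theta_i$. By \eqref{eq:ratio}, $\theta_i^2\lesssim\tau_i^2+Lu_i\le(1+L/r_\Omega)\tau_i^2$. Theorem~\ref{thm:graded} now gives \eqref{eq:mainN}.
\end{proof}

\subsection{Concentration of the empirical covariance}

\begin{lemma}\label{lem:cov}
Let $\kappa\in(0,1)$. In system identification, if $n\gtrsim\gamma(d+L)/\kappa^2$, then with probability at least $1-\delta/2$,
\[
\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_2\le\kappa .
\]
The same holds for i.i.d.\ $\cN(0,\Sigma)$ covariates, with $\gamma=1$ and $d=d_x$.
\end{lemma}

\begin{proof}
Put $z_t=\Sigma^{-1/2}x_t$ and $F=\Sigma^{-1/2}A\Sigma^{1/2}$. Then
\[
FF^\top=I-\Sigma^{-1/2}\Omega\Sigma^{-1/2}\preceq(1-1/\gamma)I .
\]
Moreover, $\EE z_tz_t^\top=I-F^{t-1}(F^{t-1})^\top$ and $\EE z_{t+k}z_t^\top=F^k\,\EE z_tz_t^\top$.

Fix a unit vector $g$, and let $\Lambda$ be the covariance matrix of the centered Gaussian vector $(g^\top z_t)_{t\le n}$. Then $n-\gamma\le\Tr\Lambda\le n$ and $|\Lambda_{tt'}|\le(1-1/\gamma)^{|t-t'|/2}$. Summing along rows gives $\|\Lambda\|_2\le4\gamma$, and hence $\|\Lambda\|_\F^2\le4\gamma n$. In the i.i.d.\ case $\Lambda=I$, and the same bounds hold.

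By \citet[Lemma 1]{LM}, the squared norm of a $\cN(0,\Lambda)$ vector is within $2\|\Lambda\|_\F\sqrt x+2\|\Lambda\|_2x$ of $\Tr\Lambda$ with probability at least $1-2e^{-x}$. Take $x=\ell+d\log9$, and use a union bound over a $\frac14$-net of the sphere with at most $9^d$ points. The operator norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. So with probability at least $1-\delta/2$,
\[
\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_2\le\frac2n\big(\gamma+4\sqrt{\gamma nx}+8\gamma x\big)\le\kappa.\qedhere
\]
\end{proof}

\subsection{Multivariate regression: proof of Theorem \ref{thm:reg}}

Condition on covariates such that $\hat\Sigma\succeq\Sigma/2$, and let $\hat V=(n\hat\Sigma)^{-1}$. Then
\[
Z=\Omega^{1/2}G\hat V^{1/2},\qquad G=\sum_t\Omega^{-1/2}\eta_tx_t^\top\hat V^{1/2}.
\]
For any $M$, we have $\langle G,M\rangle=\sum_t\langle\Omega^{-1/2}\eta_t,M\hat V^{1/2}x_t\rangle$ and $\sum_t\|M\hat V^{1/2}x_t\|^2=\|M\|_\F^2$. So $G$ is sub-Gaussian.

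Apply Lemma~\ref{lem:env} and \eqref{eq:corner} with $\hat V$ in place of $V$. They show that $Z$ has envelope $(\xi,\zeta)$ with conditional probability at least $1-\delta/4$. Lemma~\ref{lem:finish} gives the two bounds. The assertion about Gaussian covariates is Lemma~\ref{lem:cov} with $\kappa=1/2$. \qed

\subsection{Linear system identification: proof of Theorem \ref{thm:lti}}

Let $\mathcal E$ be the event of Lemma~\ref{lem:cov} with $\kappa=\frac13\sqrt{r_\Omega/d}\le\frac13$. By \eqref{eq:burn}, $\PP(\mathcal E)\ge1-\delta/2$. On $\mathcal E$ we have $\frac12\Sigma\preceq\hat\Sigma\preceq2\Sigma$, and $H=\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}$ satisfies
\[
\|H-I\|_2^2\le(3\kappa/2)^2\le r_\Omega/(2d).
\]

With $z_t=\Sigma^{-1/2}x_t$, define
\[
G=\frac1{\sqrt{2n}}\sum_{t=1}^n\chi_t\,\Omega^{-1/2}\eta_tz_t^\top,\qquad\chi_t=\mathbf 1\Big\{\sum_{t'\le t}z_{t'}z_{t'}^\top\preceq2nI\Big\}.
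\]
Both $\chi_t$ and $z_t$ are determined by $\eta_1,\dots,\eta_{t-1}$. Successive conditioning gives, for every $M$,
\[
\EE\exp\Big(\langle G,M\rangle-\frac1{4n}\sum_t\chi_t\|Mz_t\|^2\Big)=1 .
\]
By construction $\sum_t\chi_t\|Mz_t\|^2\le2n\|M\|_\F^2$, so $G$ is sub-Gaussian.

Apply Lemma~\ref{lem:env} twice, once as stated and once with both $\Omega$ and $V$ replaced by $I$. With probability at least $1-\delta/2$, for all $i,h\in[d]$,
\begin{equation}\label{eq:two}
\|\Pi_h(P_i\Omega^{1/2}GV^{1/2}P'_i)\|_\F^2\le8(h\tau_i^2+\ell u_i),\qquad\|\Pi_h(G)\|_\F^2\le8(2hd+\ell).
\end{equation}
Assume now that $\mathcal E$ and \eqref{eq:two} both hold. Then every $\chi_t$ equals one, and
\[
Z=\sqrt2\,\Omega^{1/2}GHV^{1/2}=\sqrt2\,\Omega^{1/2}GV^{1/2}+\sqrt2\,\Omega^{1/2}G(H-I)V^{1/2}.
\]
For the second term, \eqref{eq:ratio} and $r_\Omega\le d$ give
\[
\|\Pi_h(P_i\Omega^{1/2}G(H-I)V^{1/2}P'_i)\|_\F^2\le u_i\cdot\frac{r_\Omega}{2d}\cdot8(2hd+\ell)\le8(h\tau_i^2+\ell u_i).
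\]
By the triangle inequality, and then by $\hat\Sigma\preceq2\Sigma$,
\[
\|\Pi_h(P_iZP'_i)\|_\F^2\le64(h\tau_i^2+\ell u_i)\le128(h\hat\tau_i^2+\ell\hat u_i)=h\xi_i^2+\zeta_i^2 .
\]
By \eqref{eq:corner}, $Z$ has envelope $(\xi,\zeta)$. Lemma~\ref{lem:finish} completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:opt}}

The lower bounds are Theorem~\ref{thm:lb} with $a=s(A)$, since $1/5>\delta$.

For the upper bounds, let $A'\in\cC_n(A,s(A))$. Weyl's inequality gives $s_j(A')\le2s_{\lceil j/2\rceil}(A)$. Since $\tau$ is nonincreasing, \eqref{eq:rep} yields
\[
\nu(s(A')\wedge\tau)\le4\,\nu(s(A)\wedge\tau).
\]
Also $\|\Pi_k(A')\|_\F\le2\|\Pi_k(A)\|_\F$ for all $k$. Hence $\Phi_n(s(A'))\le16\,\Phi_n(s(A))$.

In regression, it remains to apply Theorem~\ref{thm:reg} at $A'$. In system identification, Lemma~\ref{lem:kl} shows that $A'$ is stable. It also shows that $\gamma$, $\tau_i^2$ and $u_i$ change by a factor of at most two when they are computed at $A'$. So Theorem~\ref{thm:lti} applies at $A'$ and gives the same order of error. \qed

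\end{document}
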